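# On the Barzilai–Borwein rules that need no linesearch under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azmi and Bernreuther equip forward-backward splitting with six Barzilai–Borwein (BB) step-size rules, three of them built from the gradient mapping, and secure convergence by a nonmonotone linesearch. We ask which of these rules can dispense with the linesearch at solutions where strict complementarity fails. Exactly one can, namely the classical short rule. It converges globally for every convex quadratic and every closed convex set in a Hilbert space, provided that the set contains an unconstrained minimizer. The condition number is not restricted, and the rates are explicit. The same rule converges locally and R-linearly for sparse optimal control problems with box constraints, without strict complementarity. Each of the other five rules diverges, from points arbitrarily close to the solution, on a strongly convex quadratic program with sign constraints.

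## 1 Introduction

We consider composite problems

$$\min_{u\in H}\ \Psi(u):=F(u)+R(u) \tag{O}$$

in a real Hilbert space $H$, with $F$ smooth and $R$ convex. Forward-backward splitting (FBS) is the iteration

$$u_{k+1}=\operatorname{Prox}_{R/\alpha_k}\big(u_k-\alpha_k^{-1}\nabla F(u_k)\big). \tag{1}$$

It is often much faster when $\alpha_k$ is one of the secant quotients of Barzilai and Borwein [3]. Azmi and Bernreuther [1] use the classical long, short and alternating rules BB1a, BB2a and ABBa. They also introduce the rules BB1b, BB2b and ABBb, in which the gradient mapping takes the place of $\nabla F$. Their theory relies on a nonmonotone linesearch, although their fastest computations omit it. They point out that convergence without linesearch is unclear already for a quadratic $F$ with condition number above 2.

For $R=0$ and strongly convex quadratics, the matter is well understood. Raydan [14] proved global convergence, and Dai and Liao [8] proved R-linear convergence. Azmi and Kunisch [2] treated Hilbert spaces. After work of Li and Sun [11], Yang and Yuan [16] determined the sharp asymptotic rate, also near nondegenerate minimizers of nonquadratic functions. In [17] they constructed a Lyapunov function from the extreme spectral components of the gradient. These arguments use the fact that each spectral component is multiplied by a scalar in each step. A projection mixes the components and destroys this structure.

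Under constraints, Dai and Fletcher [7] showed that the long and the alternating rule can cycle. Convergence theorems therefore use a linesearch [1, 5, 15], or modify the steps and limit their growth [13, 18]. In finite dimensions, strict complementarity confines the iteration locally to one face of the feasible set. The BB quotients on such a face are studied in [6].

This reduction is unavailable at *degenerate* solutions, where an active constraint has a zero multiplier and the iterates may change faces forever. Such solutions arise naturally. If $F(u)=\frac12\|Su-y_d\|^2$ is minimized over a convex set and the target $y_d$ is attainable, then every active constraint is degenerate. We ask which of the six rules remain convergent in this situation.

### Contribution

(i) BB2a converges globally without linesearch for every convex quadratic on every closed convex set that contains an unconstrained minimizer. We obtain weak convergence and complexity $O(1/k)$ (Theorem 1), and an explicit linear rate under quadratic growth (Theorem 2). To our knowledge, this is the first extension of Raydan's theorem to general convex constraints with unmodified steps and arbitrary condition number.

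(ii) BB2a converges locally and R-linearly for problems with box constraints and an $L^1$ term, including the semilinear elliptic problem of [1]. Here the multipliers are arbitrary, and strict complementarity is not assumed (Theorem 3).

(iii) Both statements fail for each of BB1a, ABBa, BB1b, BB2b and ABBb, already for sign constraints in $\mathbb R^3$ or $\mathbb R^8$ (Theorem 4).

(iv) The hypothesis in (i) cannot be dropped, since BB2a can cycle on a polytope (Proposition 1).

Lyapunov functions that add a step-weighted function value to the squared distance are familiar from the adaptive method of Malitsky and Mishchenko [12] and its successors [13, 18]. There the ratio of consecutive steps must be controlled. Our main tool, Lemma 1, holds for every ratio. For two of the counterexamples we first prescribe an orbit and then fit a problem to it, as is done for other methods in [9].

### Outline of the paper

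Section 2 states the rules and the assumptions. Section 3 contains the global analysis, and Section 4 the local analysis for control problems. Section 5 presents the counterexamples, two of which are verified in Appendix A.

### Notation

The inner product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For a closed convex set $C$, we write $\delta_C$ for its indicator function and $P_C$ for the projection onto it. Inequalities between self-adjoint operators are meant in the sense of quadratic forms.

## 2 Problem formulation and algorithm

For $\alpha>0$, the prox-grad operator and the gradient mapping are

$$T_\alpha(u)=\operatorname{Prox}_{R/\alpha}\big(u-\alpha^{-1}\nabla F(u)\big),\qquad G_\alpha(u)=\alpha\big(u-T_\alpha(u)\big).$$

Given $u_0\in\operatorname{dom}R$ and $\alpha_0>0$, we iterate $u_{k+1}=T_{\alpha_k}(u_k)$ and put

$$s_k=u_{k+1}-u_k,\qquad y_k^a=\nabla F(u_{k+1})-\nabla F(u_k),\qquad y_k^b=G_{\alpha_k}(u_{k+1})-G_{\alpha_k}(u_k).$$

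With $y_k=y_k^a$ or $y_k=y_k^b$, according to the suffix of the rule, the step-sizes of [1] are

$$\text{BB1: }\ \alpha_{k+1}=\frac{(s_k,y_k)}{\|s_k\|^2},\qquad\qquad \text{BB2: }\ \alpha_{k+1}=\frac{\|y_k\|^2}{(s_k,y_k)}.$$

The rules ABBa and ABBb compute $\alpha_k$ by BB1 for even $k$ and by BB2 for odd $k$. A larger $\alpha_k$ means a shorter step.

Throughout, $Q$ denotes the Hessian of $F$. If $F$ is not quadratic, it is taken at the solution under consideration.

**Definition 1.** The step-sizes are *short* if there is a constant $\bar\alpha$ such that, for every $k\ge0$, we have $0<\alpha_k\le\bar\alpha$ and

$$\|y_k^a\|^2\le\alpha_{k+1}(s_k,y_k^a)\qquad\text{or}\qquad\alpha_{k+1}\ge\|Q\|. \tag{2}$$

For a convex quadratic, BB2a gives short step-sizes. Indeed, its quotient lies in $(0,\|Q\|]$ if $y_k^a\neq0$, and any positive value is admissible if $y_k^a=0$. Condition (2) is preserved by backtracking, and by clipping to an interval $[\alpha_{\inf},\alpha_{\sup}]$ with $\alpha_{\sup}\ge\|Q\|$. For nonconvex $F$, a negative or undefined quotient is to be replaced by $\alpha_{\sup}$.

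The global results concern the following class.

**Assumption 1.**

- **A1:** $F(u)=\frac12(Qu,u)-(f,u)$, where $f\in H$ and $Q\ge0$ is bounded and self-adjoint.
- **A2:** $R=\frac\sigma2\|\cdot\|^2+\delta_C$, where $\sigma\ge0$ and $C$ is closed and convex.
- **A3:** With $A=Q+\sigma I$, the set $S_*=\{u\in C: Au=f\}$ is nonempty.

Under this assumption, $S_*$ is the solution set and (1) becomes

$$u_{k+1}=P_C\big(u_k-t_k(Au_k-f)\big),\qquad t_k:=\frac1{\alpha_k+\sigma}. \tag{3}$$

Writing $\Psi^*$ for the optimal value, we have

$$\Psi(u)-\Psi^*=\tfrac12\big(A(u-u^*),u-u^*\big)\qquad\text{for } u\in C,\ u^*\in S_*. \tag{4}$$

## 3 Convergence and complexity analysis

### 3.1 General case

The following inequality is purely algebraic. It involves neither a constraint nor a step-size rule, which will allow us to apply it to perturbed iterations as well.

**Lemma 1.** *Let $A$ be bounded and self-adjoint, and let $q(v)=(Av,v)$. For arbitrary $x_0,x_1,x_2\in H$ and $\tau,t>0$, put $\theta=t/\tau$, $s=x_1-x_0$ and*

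$$\xi_1=-Ax_0-\frac{x_1-x_0}{\tau},\qquad \xi_2=-Ax_1-\frac{x_2-x_1}{t},\qquad D=t\,q(s)-t^2\|As\|^2.$$

*Then*

$$\|x_2\|^2+t\,q(x_1)+\Sigma\ \le\ \|x_1\|^2+\frac\tau2\,q(x_0), \tag{5}$$

*where*

$$\Sigma=2t(\xi_2,x_2)+2t(\xi_1,x_1-x_2)+c_1(\xi_1,x_1-x_0)+c_2D+c_3\,q(x_0)+c_4\,q(c_5x_0+\theta s)$$

*with the positive coefficients*

$$(c_1,\dots,c_5)=\begin{cases}\big(\theta t,\ 1,\ \frac{t(4-\theta)}8,\ 2\tau,\ \frac{2+\theta}4\big)&\text{if }\theta\le2,\\[3pt] \big(2(\theta-1)t,\ (\theta-1)^2,\ \frac\tau2,\ t,\ 1\big)&\text{if }\theta\ge2.\end{cases}$$

*Proof.* Let $s'=x_2-x_1$ and $w=Ax_1+\xi_1=As-s/\tau$. The relations $s'=-t(Ax_1+\xi_2)$ and $-tw=s'+t(\xi_2-\xi_1)$ give

$$\|x_2\|^2=\|x_1\|^2-2t\,q(x_1)-2t(\xi_2,x_1)+\|s'\|^2,\qquad \|s'\|^2\le t^2\|w\|^2-2t(\xi_2-\xi_1,s').$$

Hence, with $E:=t^2\|w\|^2-t\,q(x_1)$,

$$\|x_2\|^2+t\,q(x_1)+2t(\xi_2,x_2)+2t(\xi_1,x_1-x_2)\le\|x_1\|^2+E. \tag{6}$$

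We evaluate $E$ by means of the identities

$$t^2\|w\|^2=\theta^2\|s\|^2+(1-2\theta)\,t\,q(s)-D, \tag{7}$$

$$\|s\|^2=-\tau(Ax_0,s)-\tau(\xi_1,s),\qquad q(x_1)=q(x_0)+2(Ax_0,s)+q(s). \tag{8}$$

Let $\theta\le2$. Inserting (8) into (7) and completing the square, we find

$$\begin{aligned}E&=-\tau\big[\theta\,q(x_0)+\theta(2+\theta)(Ax_0,s)+2\theta^2q(s)\big]-\theta t(\xi_1,s)-D\\ &=\frac{(2-\theta)^2}{8}\,\tau\,q(x_0)-2\tau\,q\Big(\frac{2+\theta}4x_0+\theta s\Big)-\theta t(\xi_1,s)-D.\end{aligned}$$

Since $\frac{(2-\theta)^2}8\tau=\frac\tau2-c_3$, inequality (5) follows from (6).

Let $\theta\ge2$. We add to the right-hand side of (7) the nonnegative quantity

$$\theta(\theta-2)\|s-tAs\|^2=\theta(\theta-2)\big(\|s\|^2-t\,q(s)-D\big)$$

and obtain

$$t^2\|w\|^2\le2\theta(\theta-1)\|s\|^2+(1-\theta^2)\,t\,q(s)-(\theta-1)^2D.$$

By (8), this yields

$$E\le-t\,q(x_0+\theta s)-2(\theta-1)t(\xi_1,s)-(\theta-1)^2D.$$

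Together with (6) and $c_3=\tau/2$, this is (5). ∎

The step-size rule enters only through the sign of $D$.

**Lemma 2.** *Let $A=Q+\sigma I$ and $t=1/(\alpha+\sigma)$, where $Q$ is bounded and self-adjoint, $\sigma\ge0$ and $\alpha>0$.*

1. *If $\|Qs\|^2\le\alpha(Qs,s)+\zeta^2$ with $\zeta\ge0$, then $D\ge-t\zeta(\|s\|+t\zeta)$.*
2. *If $A\ge0$ and $\alpha\ge\|Q\|$, then $D\ge0$.*

*Proof.* The first hypothesis implies $\|Qs-\frac\alpha2s\|\le\frac\alpha2\|s\|+\zeta$. Adding $\frac\sigma2s$ inside the norm and multiplying by $t$ gives $\|tAs-\frac12s\|\le\frac12\|s\|+t\zeta$. The claim follows from $D=\frac14\|s\|^2-\|tAs-\frac12s\|^2$. In the second case $0\le tA\le I$, so $(tA)^2\le tA$. ∎

### 3.2 Convex case

**Theorem 1 (Global convergence without linesearch).** *Suppose that Assumption 1 holds, that $u_0\in C$, and that the step-sizes are short. For $u^*\in S_*$ and $k\ge1$, let*

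$$V_k=\|u_k-u^*\|^2+t_{k-1}\big(\Psi(u_{k-1})-\Psi^*\big).$$

*Then the following statements hold.*

1. *$V_{k+1}\le V_k-t_k\big(\Psi(u_k)-\Psi^*\big)$ for all $k\ge1$.*
2. *$\Psi(u_k)\to\Psi^*$, and $\min_{1\le j\le k}\Psi(u_j)-\Psi^*\le(\bar\alpha+\sigma)V_1/k$.*
3. *The sequence $\{u_k\}$ converges weakly to a point of $S_*$.*
4. *If $\alpha_0\ge\|Q\|$, then $V_1\le\|u_0-u^*\|^2$. In particular, $\|u_k-u^*\|\le\|u_0-u^*\|$ for all $k$.*

*Proof.* Apply Lemma 1 to $x_j=u_{k-1+j}-u^*$ for $j=0,1,2$, with $\tau=t_{k-1}$ and $t=t_k$. Since $Au^*=f$, formula (3) shows that $\xi_1$ and $\xi_2$ are normal to $C$ at $u_k$ and $u_{k+1}$, respectively. The points $u^*$, $u_{k+1}$ and $u_{k-1}$ belong to $C$, so the first three terms of $\Sigma$ are nonnegative. The fourth term is nonnegative by (2) and Lemma 2. The last two are nonnegative because $A\ge0$.

With $e_k:=2t_k(\Psi(u_k)-\Psi^*)$, inequality (5) and identity (4) therefore give

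$$\|u_{k+1}-u^*\|^2+e_k\le\|u_k-u^*\|^2+\tfrac12e_{k-1}. \tag{9}$$

This is statement 1. Summation yields $\sum_{k\ge1}t_k(\Psi(u_k)-\Psi^*)\le V_1$. Statement 2 follows because $t_k\ge1/(\bar\alpha+\sigma)$.

Since $V_k$ converges and $e_k\to0$, the sequence $\|u_k-u^*\|$ converges for every $u^*\in S_*$. Every weak cluster point of $\{u_k\}$ lies in $S_*$, by weak lower semicontinuity of $\Psi$. These are the two hypotheses of Opial's lemma [4, Lemma 2.47], which gives statement 3.

Finally, if $\alpha_0\ge\|Q\|$, then $0\le t_0A\le I$. Hence

$$\|u_1-u^*\|^2\le\|(I-t_0A)(u_0-u^*)\|^2\le\|u_0-u^*\|^2-e_0,$$

which proves statement 4. ∎

**Remark 1.** Weak convergence cannot be improved in general. If $Q$ is an orthogonal projection, $f=0$ and $\sigma=0$, then BB2a returns the value 1. Iteration (3) is then the method of alternating projections between $\ker Q$ and $C$, which need not converge in norm [10].

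### 3.3 Convergence under quadratic growth conditions

**Theorem 2.** *In the setting of Theorem 1, assume that there is $m>0$ with*

$$\Psi(u_k)-\Psi^*\ge\frac m2\operatorname{dist}^2(u_k,S_*)\qquad\text{for all }k.$$

*Put $\kappa=\max\{1,(\bar\alpha+\sigma)/m\}$ and $W_k=\operatorname{dist}^2(u_k,S_*)+\frac34e_{k-1}$. Then $\{u_k\}$ converges strongly to some $\bar u\in S_*$, and for $k\ge1$,*

$$W_{k+1}\le\Big(1-\frac1{4\kappa}\Big)W_k,\qquad \|u_k-\bar u\|^2\le4\Big(1-\frac1{4\kappa}\Big)^{k-1}W_1.$$

*Proof.* Choosing $u^*=P_{S_*}u_k$ in (9) gives $W_{k+1}\le W_k-\frac14(e_k+e_{k-1})$. The growth condition gives $e_k\ge\operatorname{dist}^2(u_k,S_*)/\kappa$. Thus $e_k+e_{k-1}\ge W_k/\kappa$, which proves the first estimate.

For the same $u^*$, Theorem 1 shows that $\|u_j-u^*\|^2\le V_k\le W_k$ for all $j\ge k$. The weak limit $\bar u$ satisfies the same bound, so $\|u_k-\bar u\|\le2\sqrt{W_k}$. ∎

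The order $1-c/\kappa$ is optimal, since unconstrained BB orbits can attain the factor $(\kappa-1)/(\kappa+1)$ [11, 16].

We now return to Algorithm 1 of [1]. It increases the clipped BB quotient $\alpha$ until the trial point $u^+=T_\alpha(u_k)$ satisfies

$$\Psi(u^+)+\delta\alpha\|u^+-u_k\|^2\le\max_{0\le j\le\min\{k,m_{\max}\}}\Psi(u_{k-j}), \tag{10}$$

where $0<\delta<1$. The accepted values are bounded by a constant $\bar\alpha\ge\alpha_{\sup}$ that does not depend on the memory $m_{\max}$ [1, Section 3.1].

**Corollary 1.** *Suppose that Assumption 1 holds with $A\ge mI$ for some $m>0$. Run this algorithm from $u_0\in C$ with BB2a and $\alpha_{\sup}\ge\|Q\|$. If $m_{\max}\ge1+4\kappa\log(18\kappa^3)$, then the first trial step is accepted in every iteration $k>m_{\max}$.*

*Proof.* Let $j=k-m_{\max}\ge1$. We may assume that the algorithm has not stopped, so $s_{j-1}\ne0$. The inequality $D\ge0$ then implies $t_j\le1/m$. Hence $0\le t_jA\le\kappa I$ and $W_{j+1}\le2\kappa^2\|u_j-u^*\|^2$.

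Theorem 2 applies to the accepted steps followed by the first trial step. It shows that both $\|u_k-u^*\|^2$ and $\|u^+-u^*\|^2$ are at most

$$W_k\le2\kappa^2\Big(1-\frac1{4\kappa}\Big)^{m_{\max}-1}\|u_j-u^*\|^2\le\frac{\|u_j-u^*\|^2}{9\kappa}.$$

Since $\|A\|\le\kappa m$ and $\alpha\le\kappa m$, we conclude that

$$\Psi(u^+)-\Psi^*+\delta\alpha\|u^+-u_k\|^2\le\tfrac92\kappa mW_k\le\tfrac m2\|u_j-u^*\|^2\le\Psi(u_j)-\Psi^*.$$

Thus (10) holds. ∎

## 4 Application to PDE-constrained optimization

We now drop A3 and allow a nonquadratic $F$. Let $H=L^2(\Omega)$ over a finite measure space, and let

$$R(u)=\frac\sigma2\|u\|^2+\int_\Omega\varphi_\omega(u(\omega))\,d\omega,\qquad \varphi_\omega=\lambda|\cdot|+\delta_{[u_a(\omega),u_b(\omega)]}.$$

Here $\sigma,\lambda\ge0$, and the measurable bounds $u_a<u_b$ may be infinite. A finite set $\Omega$ gives $H=\mathbb R^n$.

Let $u^*$ be a stationary point. This means that $p^*:=-\nabla F(u^*)-\sigma u^*$ satisfies $p^*(\omega)\in\partial\varphi_\omega(u^*(\omega))$ almost everywhere. The set

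$$\mathcal I=\{\omega:\ p^*(\omega)\notin\operatorname{int}\partial\varphi_\omega(u^*(\omega))\}$$

consists of the free points and the degenerate active points.

**Assumption 2.**

- **H1:** Either $\sigma>0$ or $\Omega$ is finite.
- **H2:** The map $\nabla F:L^2(\Omega)\to L^\infty(\Omega)$ is Fréchet differentiable at $u^*$, and its derivative $Q$ is self-adjoint on $L^2(\Omega)$.
- **H3:** There is $m>0$ such that $((Q+\sigma I)v,v)\ge m\|v\|^2$ for all $v\in L^2(\mathcal I)$.

Condition H3 is the strong second-order sufficient condition. It holds automatically if $F$ is convex and $\sigma>0$. The degenerate set may have positive measure.

**Theorem 3 (Local convergence without strict complementarity).** *Suppose that Assumption 2 holds, and fix $0<\alpha_{\inf}\le\bar\alpha$. There are $\varepsilon_0,K>0$ and $\rho\in(0,1)$ with the following property. If $\|u_0-u^*\|_\infty\le\varepsilon_0$, and the step-sizes are short and lie in $[\alpha_{\inf},\bar\alpha]$, then*

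$$\|u_k-u^*\|_\infty\le K\rho^k\|u_0-u^*\|_\infty\qquad\text{for all }k\ge0.$$

*Proof.* Put $z_k=u_k-u^*$, $b_k=\|z_k\|_\infty$ and $t_k=1/(\alpha_k+\sigma)$. All constants $c$ and all $o(\cdot)$ terms below are uniform in $k$ and in the step-sizes.

*Step 1: pointwise estimates.* Almost everywhere,

$$u_{k+1}=(\alpha_k+\sigma+\partial\varphi_\omega)^{-1}\big(\alpha_ku_k-\nabla F(u_k)\big).$$

The scalar resolvent is $t_k$-Lipschitz, and $u^*$ is a fixed point of the iteration. By H2, for small $b_k$,

$$b_{k+1}\le\rho_0b_k+c\|z_k\| \tag{11}$$

with some $\rho_0<1$. If $\sigma>0$, take $\rho_0=\bar\alpha/(\bar\alpha+\sigma)$. If $\Omega$ is finite, take $\rho_0=0$ and use the equivalence of norms. The function

$$\nu_{k+1}:=-s_k/t_k-\sigma z_k-\big(\nabla F(u_k)-\nabla F(u^*)\big) \tag{12}$$

satisfies $p^*+\nu_{k+1}\in\partial\varphi_\omega(u_{k+1})$ almost everywhere. Moreover, $b_{k+1}+\|\nu_{k+1}\|_\infty\le cb_k$.

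*Step 2: signs outside a small set.* The graph of $\partial\varphi_\omega$ is a union of finitely many closed horizontal and vertical pieces. Let $d(\omega)\in(0,\infty]$ be the distance from $(u^*(\omega),p^*(\omega))$ to the pieces that do not contain it. Any point $(v,p)$ of the graph at a smaller distance has $v=u^*(\omega)$ or $p=p^*(\omega)$. In both cases

$$v\in J(\omega):=\{v'\in\mathbb R:\ p^*(\omega)\in\partial\varphi_\omega(v')\}.$$

For $\omega\notin\mathcal I$, we have $J(\omega)=\{u^*(\omega)\}$.

Fix $k\ge2$ and write $b=b_{k-2}$. By Step 1, the values of $u_{k-1}$, $u_k$ and $u_{k+1}$ belong to $J(\omega)$ outside the set $N=\{d\le cb\}$. The measure of $N$ tends to zero with $b$. Monotonicity of $\partial\varphi_\omega$ gives

$$\nu_{k+1}z_{k+1}\ge0,\qquad \nu_k(z_k-z_{k+1})\ge0,\qquad \nu_k(z_k-z_{k-1})\ge0\qquad\text{on }\Omega\setminus N. \tag{13}$$

On $N$, these products are bounded in modulus by $cb^2$. If $P$ denotes multiplication by the characteristic function of $\mathcal I$, we also obtain

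$$\|z_j-Pz_j\|=o(b)\qquad\text{for }j=k-1,k,k+1. \tag{14}$$

*Step 3: the Lyapunov inequality.* Apply Lemma 1 in $L^2(\mathcal I)$ with

$$A=PQP+\sigma I,\qquad x_j=Pz_{k-1+j},\qquad \tau=t_{k-1},\qquad t=t_k.$$

The coefficients $c_1,\dots,c_5$ are uniformly bounded. By (12), (14) and H2, we have $\xi_1=P\nu_k+o(b)$ and $\xi_2=P\nu_{k+1}+o(b)$ in $L^2$. Hence (13) bounds the first three terms of $\Sigma$ from below by $-o(b^2)$.

Next, $s_{k-1}=s+o(b)$ and $y^a_{k-1}=Qs+o(b)$. The first alternative in (2) therefore gives

$$\|PQs\|^2\le\|Qs\|^2\le\alpha_k(PQs,s)+o(b^2).$$

By Lemma 2, $D\ge-o(b^2)$ under either alternative. The last two terms of $\Sigma$ are nonnegative by H3.

Put $e_k=t_kq(Pz_k)\ge0$, $e_{-1}=0$ and $W_k=\|z_k\|^2+\frac34e_{k-1}$. From (5) and (14) we get

$$W_{k+1}\le W_k-\tfrac14(e_k+e_{k-1})+o(b^2).$$

With $\kappa$ as in Theorem 2, H3 and (14) give $e_k\ge\|z_k\|^2/\kappa-o(b^2)$. Consequently,

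$$W_{k+1}\le\Big(1-\frac1{4\kappa}\Big)W_k+o(b_{k-2}^2). \tag{15}$$

*Step 4: conclusion.* Let $M_k=\sqrt{W_k}+\gamma b_k$ with a small fixed $\gamma>0$. By (11) and (15), there is $\rho_1<1$ such that

$$M_{k+1}\le\rho_1M_k+o(M_{k-2})\qquad\text{for }k\ge2.$$

Fix $\rho\in(\rho_1,1)$. By Step 1, there is $K_1$ with $M_j\le K_1b_0\rho^j$ for $j=0,1,2$. Choose $\varepsilon_0$ so small that the remainder is at most $(\rho-\rho_1)\rho^2M_{k-2}$ whenever $M_{k-2}\le K_1\varepsilon_0$. Induction gives $M_k\le K_1b_0\rho^k$ for all $k$. The claim follows with $K=K_1/\gamma$. ∎

**Elliptic model problem.** In [1, Section 4.1], one has $\sigma>0$ and $F(u)=\frac12\|y(u)-y_d\|^2$. The state solves $-\kappa_0\Delta y+e^y=u$ with zero boundary values, in dimension two or three. The control-to-state map is twice continuously differentiable from $L^2(\Omega)$ into $H_0^1(\Omega)\cap C(\bar\Omega)$. The gradient is $\nabla F(u)=-p$, where $p\in H_0^1(\Omega)$ solves

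$$-\kappa_0\Delta p+e^{y}p=y_d-y.$$

The coefficient and the right-hand side of this linear equation depend differentiably on $u$, in $L^\infty$ and $L^2$ respectively. Hence $p$ depends differentiably on $u$ in $C(\bar\Omega)$, and H1 and H2 hold. Thus BB2a needs no linesearch near any stationary point of this problem that satisfies H3, however small $\sigma$ is.

## 5 Counterexamples

### 5.1 The other five rules

Consider

$$\min\ \tfrac12(Qu,u)\quad\text{subject to}\quad u\in C=\mathbb R^{d}\times\mathbb R_+^{N}, \tag{16}$$

with $Q$ symmetric positive definite. The solution is $u^*=0$, and Assumptions 1 and 2 hold. By Theorem 2, BB2a converges linearly for every $u_0\in C$ and every $\alpha_0>0$.

**Theorem 4.**

1. *There is a problem (16) with $C=\mathbb R\times\mathbb R_+^2$ on which BB1a and ABBa both give $\|u_k\|\to\infty$. This happens for $\alpha_0=\|Q\|$ and all $u_0$ in a nonempty open cone.*
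2. *For each of BB1b, BB2b and ABBb, there is a problem (16) with $C=\mathbb R^2\times\mathbb R_+^6$, and there is $\alpha_0>0$, such that $\|u_k\|\to\infty$ for all $u_0\ne0$ on a ray in $C$.*

*In all cases the quotients are well defined and lie in $[\lambda_{\min}(Q),\lambda_{\max}(Q)]$.*

*Proof.* See Appendices A.1 and A.2. ∎

The starting points may thus be arbitrarily close to the solution, and clipping to an interval that contains the spectrum has no effect. Hence BB2a is the only one of the six rules for which Theorem 1 or Theorem 3 holds.

Without clipping, BB1b is not protected even by a small condition number.

**Example 1.** Let $\kappa>1$ be arbitrary, and choose $a\in(\kappa^{-1/2},1)$. Minimize $\frac12(Qu,u)$ with $Q=\operatorname{diag}(1,\kappa)$ over the wedge $C=\{(l,h):|h|\le al\}$. Put

$$g=\frac{1+a}{1-a}>1,\qquad t=\frac{g(1+a^2)-1+a^2}{\kappa a^2-1}>0,\qquad u_k=g^k\big(1,(-1)^ka\big).$$

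By the choice of $t$, the vector $u_0-tQu_0-u_1$ is orthogonal to $u_1$. Its first component $1-t-g$ is negative, so it is an outer normal to $C$ at $u_1$. By symmetry and homogeneity, $u_{k+1}=T_{1/t}(u_k)$ for all $k$.

The steps $s_k=g^k(g-1)\big(1,(-1)^{k+1}\big)$ satisfy $(s_k,s_{k+1})=0$. Since $y_k^b=(s_k-s_{k+1})/t$, the rule BB1b reproduces the value $\alpha_k=1/t$ forever, and $\|u_k\|\to\infty$.

### 5.2 The role of condition A3

**Proposition 1.** *There are a strongly convex quadratic $F$ and a polytope $C\subset\mathbb R^4$ such that (1), with $R=\delta_C$ and the rule BB2a, has a cycle of length five.*

*Proof.* For $z=(z^1,z^2,z^3)$, define the affine functions

$$\ell_0=z^1,\quad \ell_1=-\tfrac12,\quad \ell_2=-7z^1+16z^2-2z^3-2,\quad \ell_3=3z^1+7z^2-z^3-2,\quad \ell_4=2z^1-\tfrac12.$$

The table lists five points and the values of these functions at them.

| point | $\ell_0$ | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ |
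|---|---|---|---|---|---|
| $z_0=(0,0,0)$ | **0** | −1/2 | −2 | −2 | −1/2 |
| $z_1=(-1,23,200)$ | −1 | **−1/2** | −27 | −44 | −5/2 |
| $z_2=(6,7,2)$ | 6 | −1/2 | **64** | 63 | 23/2 |
| $z_3=(3,0,1)$ | 3 | −1/2 | −25 | **6** | 11/2 |
| $z_4=(1,0,0)$ | 1 | −1/2 | −9 | 1 | **3/2** |

Thus $\ell_j(z_i)<\ell_i(z_i)$ for $j\ne i$. Indices are taken modulo 5. For $\varepsilon>0$, put

$$Q=\operatorname{diag}(\varepsilon,\varepsilon,1,\varepsilon),\qquad F(u)=\tfrac12(Qu,u)+\varepsilon^{-1}\big(u,(0,0,0,1)\big),\qquad u_j=\big(z_j,\varepsilon\ell_j(z_j)\big).$$

Let $C$ be the convex hull of the $u_j$, and let $\alpha_{j+1}$ be the BB2a quotient of $s_j=u_{j+1}-u_j$. The third component of $s_j$ vanishes only for $j=4$. Hence $\alpha_0=\varepsilon$, while $\alpha_1,\dots,\alpha_4\to1$ as $\varepsilon\to0$.

Substituting the points shows that the vectors $\xi_{j+1}:=-\nabla F(u_j)-\alpha_js_j$ satisfy

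$$\xi_j=\big(\nabla\ell_j+o(1),\ -\varepsilon^{-1}+O(\varepsilon)\big).$$

Therefore $(\xi_j,u_i-u_j)\to\ell_j(z_i)-\ell_i(z_i)<0$ for $i\ne j$. For small $\varepsilon$, each $\xi_j$ is normal to $C$ at $u_j$. This means that $u_{j+1}=T_{\alpha_j}(u_j)$ for all $j$. ∎

## Conclusion

Among the six rules of [1], the classical short rule is the only one that is guaranteed to converge without linesearch at degenerate solutions. Its convergence is global when the feasible set contains an unconstrained minimizer, and local for sparse control problems under a second-order condition. The counterexamples are worst-case statements and do not contradict the good performance of ABBb observed in [1]. For the gradient-mapping rules we have proved divergence along a ray, and we do not know whether it can occur on an open set of starting points.

## A Appendix

### A.1 Proof of Theorem 4, part 1

In this example, one constraint injects a small stiff component that the long quotient underestimates. The next step amplifies it, and a second constraint converts it into a slowly decaying component.

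Write $u=(l,h)\in\mathbb R^2\times\mathbb R$. For small $\eta>0$, let $L=\eta^{-2}$ and

$$Q=\operatorname{diag}(Q_0,L),\qquad Q_0=\begin{pmatrix}3&-1\\-1&7\end{pmatrix},\qquad n_1=(-\eta,1,\eta),\qquad n_2=(1,0,1).$$

Let $C=\{u:(n_1,u)\ge0,\ (n_2,u)\ge0\}$. Since $n_1\perp n_2$, an orthogonal change of coordinates turns $C$ into $\mathbb R\times\mathbb R_+^2$, and

$$P_Cv=v+\sum_{i=1}^2\frac{\max\{0,-(n_i,v)\}}{\|n_i\|^2}\,n_i.$$

For a step $s=(l,h)$, the two classical quotients satisfy

$$L-\alpha^{\mathrm{BB1}}=\frac{L\|l\|^2-(Q_0l,l)}{\|l\|^2+h^2},\qquad L-\alpha^{\mathrm{BB2}}=\frac{L(Q_0l,l)-\|Q_0l\|^2}{(Q_0l,l)+Lh^2}. \tag{17}$$

Let $\mathcal K$ be the set of pairs $((l,h),\alpha)$ with

$$\|l-(1,0)\|\le\sqrt\eta,\qquad |h|\le\eta^6,\qquad |\alpha-4|\le\sqrt\eta.$$

**Claim.** *For small $\eta$, if $k$ is even and $(u_k,\alpha_k)\in\mathcal K$, then $(u_{k+6}/\Lambda,\alpha_{k+6})\in\mathcal K$ for some $\Lambda\ge2$.*

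We take $k=0$ to simplify the notation and write $u_j=(l_j,h_j)$. All estimates are uniform on $\mathcal K$ as $\eta\to0$. Put $g=Q_0(1,0)=(3,-1)$. Then $Q_0g=(10,-10)$, so the BB1 and BB2 quotients of $g$ are 4 and 5.

*From $u_0$ to $u_1$.* The gradient step gives $l_1=(\frac14,\frac14)+o(1)$ and $h_1=O(\eta^4)$, and this point is feasible. Thus $s_0=(-g/4+o(1),O(\eta^4))$. It follows that $\alpha_1=\beta+o(1)$, where $\beta=4$ for BB1a and $\beta=5$ for ABBa.

*From $u_1$ to $u_2$.* The gradient step leads to

$$l=\Big(\frac14-\frac1{2\beta},\,-c\Big)+o(1),\qquad h=O(\eta^2),\qquad\text{where } c=\frac3{2\beta}-\frac14>0.$$

Only the first constraint is violated. Projection gives $l_2=(\frac14-\frac1{2\beta},0)+o(1)$ and $h_2=\eta(c+o(1))$. Hence

$$s_1=\Big(-\frac1{2\beta}+o(1),\ -\frac14+o(1),\ \eta(c+o(1))\Big).$$

Its BB1 quotient $\alpha_2$ tends to a finite limit $a>0$.

*From $u_2$ to $u_3$.* The gradient step leads to a point $v=(O(1),O(1),-2\Lambda)$ with $\eta\Lambda\to c/(2a)$. Here $(n_1,v)=O(1)$ and $(n_2,v)=-2\Lambda+O(1)$. Consequently, both $u_3$ and $s_2$ have the form

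$$\Lambda\big((1,0,-1)+O(\eta)\big).$$

The iteration is positively homogeneous, so from now on we divide all vectors by $\Lambda$.

A point $(l,h)$ with $l=l_3+O(\eta^2)$ and $h\ge-\frac12$ is feasible. Indeed, its product with $n_2$ is at least $\frac12+O(\eta)$. Its product with $n_1$ exceeds $(n_1,u_3)\ge0$ by at least $\frac\eta2+O(\eta^2)$.

In the next three steps we shall have $\alpha_j\ge L/3$. The gradient step then changes $l$ by $O(\eta^2)$ and multiplies $h$ by $1-L/\alpha_j$. The resulting points are of the feasible type just described, so no projection occurs. Formula (17) gives the following values, each row following from the previous ones.

| | BB1a | ABBa |
|---|---|---|
| $\alpha_3$ | $L(\frac12+O(\eta))$ | $L-3+O(\eta)$ |
| $h_4$ | $1+O(\eta)$ | $\eta^2(3+O(\eta))$ |
| $1-\alpha_4/L$ | $O(\eta^4)$ | $O(\eta^4)$ |
| $h_5$ | $O(\eta^4)$ | $O(\eta^6)$ |
| $1-\alpha_5/L$ | $O(\eta^4)$ | $O(\eta^2)$ |
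| $h_6$ | $O(\eta^8)$ | $O(\eta^8)$ |

For both rules, $l_6=(1,0)+O(\eta)$ and $s_5=\big(-\eta^2(g+O(\eta)),\,O(\eta^4)\big)$. The BB1 quotient of $s_5$ is therefore $\alpha_6=4+O(\eta)$. This proves the claim.

Finally, start with $\alpha_0=L=\|Q\|$ and any $u_0$ within distance $\eta^2$ of $(1,2\eta,1)$. The first gradient step gives the feasible point with $h_1=0$ and $l_1=(1,2\eta)+O(\eta^2)$. By (17), $\alpha_1=L(1+o(1))$ for both rules. The second gradient step is feasible as well, with $h_2=0$ and $\alpha_2=4+O(\eta)$. Thus $(u_2,\alpha_2)\in\mathcal K$.

By the claim and homogeneity, $\|u_{2+6j}\|\to\infty$. All $\alpha_k$ lie in the spectral interval of $Q$, so the ratios $\|u_{k+1}\|/\|u_k\|$ are bounded. Hence $\|u_k\|\to\infty$. The same holds for all positive multiples of these starting points. ∎

### A.2 Proof of Theorem 4, part 2

We start from a six-cycle of the scalar secant recursion, on which the long and short quotients agree. One further coordinate carries a slow expansion, and six small constrained coordinates record the position in the cycle. The matrix $Q$ is chosen last.

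*Step 1: a scalar cycle.* For a real parameter $n>3$, define a 6-periodic sequence by

$$(d_0,\dots,d_5)=(n,\ 1-n,\ 2,\ -1,\ -3,\ 1).$$

Its sum is zero, so the sequence given by $\zeta_0=0$ and $\zeta_{k+1}=\zeta_k+d_k$ is also periodic. The numbers $\beta_k^0=d_k/(d_k+d_{k+1})$ are

$$n,\quad \frac{n-1}{n-3},\quad 2,\quad \frac14,\quad \frac32,\quad \frac1{n+1}.$$

Their product is $\frac{3n(n-1)}{4(n-3)(n+1)}$. It equals 1, with nonzero derivative in $n$, at the root $n_*=(5+\sqrt{73})/2$ of $n^2=5n+12$.

Take $n=n_*$ for the rest of this step. The recursion $a_0=1$, $a_{k+1}=\beta_k^0a_k$ is then periodic, with

$$(a_0,\dots,a_5)=\Big(1,\ n,\ \tfrac43(n+1),\ \tfrac83(n+1),\ \tfrac23(n+1),\ n+1\Big).$$

Put $c_k=a_{k+1}d_{k+1}\zeta_k-a_kd_k\zeta_{k+1}$. Summing over a period and using $a_k(d_{k-1}+d_k)=a_{k-1}d_{k-1}$, we find

$$\sum_kc_k=-\sum_ka_kd_k(d_{k-1}+d_k)=-\sum_ka_kd_kd_{k+1}=2n^2-4n-\tfrac{10}3(n+1)=\frac{8n+62}{3}>0.$$

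Let $\bar c>0$ be the mean of the $c_k$. Choose a periodic sequence $\pi_k$ with

$$\pi_{k+1}-\pi_k+c_k=\bar c. \tag{18}$$

After adding a constant, we may assume that all $\pi_k>0$. We keep the numbers $\psi_k=\pi_k/a_k>0$ fixed from now on.

*Step 2: the orbit and the step-sizes.* Let $C=\mathbb R^2\times\mathbb R_+^6$. Let $E_k\in\mathbb R^8$, with $k$ modulo 6, be the unit vectors of the constrained coordinates. For small $\varepsilon>0$ and $n$ near $n_*$, set

$$v_k=(\varepsilon^{-1},\zeta_k,0,\dots,0)+\varepsilon E_k,\qquad r_0=1,\qquad r_{k+1}=(1+\varepsilon^2\psi_k)r_k,\qquad u_k=r_kv_k.$$

Then $u_k\in C$ and $u_{k+6}=r_6u_k$ with $r_6>1$. In particular, $\|u_k\|\to\infty$.

Let $s_k=u_{k+1}-u_k$, and let $\hat s_k=s_k+\varepsilon r_kE_k$ be $s_k$ with its $E_k$ component removed. The first component of $s_k$ is $\varepsilon\psi_kr_k$. Hence $s_k$ and $\hat s_k$ extend smoothly to $\varepsilon=0$, where both equal $(0,d_k,0,\dots,0)$.

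Fix one of the rules BB1b, BB2b and ABBb. Let $\mathcal B_k(s,y)$ be the quotient that it uses to compute $\alpha_{k+1}$, and consider the scalar equation

$$\beta_k=\mathcal B_k\big(s_k,\ s_k+\varepsilon r_{k+1}E_{k+1}-\beta_k\hat s_{k+1}\big). \tag{19}$$

It depends only on $k$ modulo 6. At $\varepsilon=0$ it reads $\beta_k=1-\beta_kd_{k+1}/d_k$ for either quotient. This equation has the simple solution $\beta_k^0>0$, at which the denominator of the quotient is nonzero.

The implicit function theorem gives smooth positive solutions $\beta_k(\varepsilon,n)$ of (19). A second application gives $n(\varepsilon)\to n_*$ with $\prod_{k=0}^5\beta_k(\varepsilon,n(\varepsilon))=1$. For this $n$, the recursion $\alpha_0=1$, $\alpha_{k+1}=\beta_k\alpha_k$ is periodic, and $\alpha_k\to a_k$ as $\varepsilon\to0$.

*Step 3: the matrix.* For indices modulo 6, let $\Gamma^0_{kj}=-\alpha_k(\hat s_k,v_j)/r_k$. As $\varepsilon\to0$, these numbers tend to $-\pi_k-a_kd_k\zeta_j$. By (18),

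$$\Gamma^0_{k,k+1}-\Gamma^0_{k+1,k}\to\bar c>0.$$

Fix $\varepsilon$ so small that these six differences are positive. Define a symmetric $6\times6$ matrix $\Gamma$ as follows:

- $\Gamma_{k,k+1}=\Gamma_{k+1,k}=\Gamma^0_{k,k+1}$.
- $\Gamma_{kj}=\max\{\Gamma^0_{kj},\Gamma^0_{jk}\}$ for the remaining off-diagonal entries.
- The diagonal is so large that $\Gamma$ is positive definite, $\Gamma_{kk}-\Gamma^0_{kk}\ge\varepsilon^2\max_j\alpha_j$, and $\Gamma_{00}\ge\|v_0\|^2\max_j\alpha_j$.

Then $\Gamma_{kj}\ge\Gamma^0_{kj}$ for all $k$ and $j$, with equality for $j=k+1$. Since $(E_i,v_j)=\varepsilon\delta_{ij}$, the vectors

$$g_k=-\frac{\alpha_k}{r_k}\hat s_k+\frac1\varepsilon\sum_j(\Gamma_{kj}-\Gamma^0_{kj})E_j$$

satisfy $(g_k,v_j)=\Gamma_{kj}$.

Let $V$ and $Y$ be the $8\times6$ matrices with columns $v_k$ and $g_k$, so that $Y^TV=\Gamma$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}V)^\perp$, and let $\mu=\min_j\alpha_j$. As in the multisecant BFGS formula, put

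$$Q=Y\Gamma^{-1}Y^T+\mu\Pi.$$

Then $Qv_k=g_k$. The matrix $Q$ is positive definite: if $(Qx,x)=0$, then $x=Vz$ for some $z$ and $0=Y^Tx=\Gamma z$, so $x=0$.

The first summand of $Q$ has rank six, so $\lambda_{\min}(Q)\le\mu$. The condition on $\Gamma_{00}$ gives $\lambda_{\max}(Q)\ge\max_j\alpha_j$. Hence all $\alpha_k$ lie in the spectral interval of $Q$.

*Step 4: verification.* For $0<\alpha\le\max_j\alpha_j$, we have

$$u_k-\frac1\alpha Qu_k=u_k+\frac{\alpha_k}{\alpha}\hat s_k-\frac{r_k}{\alpha\varepsilon}\sum_j(\Gamma_{kj}-\Gamma^0_{kj})E_j.$$

The $E_{k+1}$ component of this vector is positive, and the other five constrained components are nonpositive. Therefore

$$T_\alpha(u_k)=u_k-\varepsilon r_kE_k+\frac{\alpha_k}\alpha\hat s_k,\qquad G_\alpha(u_k)=\alpha\varepsilon r_kE_k-\alpha_k\hat s_k.$$

In particular, $T_{\alpha_k}(u_k)=u_{k+1}$ and

$$y_k^b=\alpha_k\big(s_k+\varepsilon r_{k+1}E_{k+1}-\beta_k\hat s_{k+1}\big).$$

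By (19), the rule returns $\mathcal B_k(s_k,y_k^b)=\alpha_k\beta_k=\alpha_{k+1}$. Thus $\{u_k\}$ is the orbit of the chosen rule starting from $(u_0,\alpha_0)$. By homogeneity, every positive multiple of $u_0$ also gives a divergent orbit. ∎
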